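# Optimal Terminal Error of Bloch Ensembles with Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation limits how accurately one control can steer an ensemble of Bloch systems to a frequency-dependent target. We characterize this limit for every measurable target on a band $K$ of Larmor frequencies. The terminal cost is the integrated infidelity, and the control has unrestricted amplitude and duration. When $T_1=\infty$ and $|K|T_2\ge1$, the least terminal cost equals, up to absolute constants, the mean-square oscillation of the target over the natural line shape. When $T_2\le T_1<\infty$, the system is inhomogeneous and a different law holds. For any weight on the control energy, the optimal cost is then equivalent, up to constants depending only on $T_1/T_2$, to the value of a rational approximation problem penalized by spherical area. Consider a fixed piecewise constant target with $q$ jumps, with no energy penalty and $T_2\to\infty$. Its least error has order $T_2^{-1}\log(|K|T_2)$ if $T_1=\infty$. It is asymptotic to $(q/\pi)\,T_2^{-1}\log^2(|K|T_2)$ if $T_1=T_2$, whatever the sizes of the jumps.

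## 1. Introduction

Slice selection in magnetic resonance imaging, band-selective excitation in spectroscopy, and frequency addressing of qubits all require one field to send systems with different frequencies to different states. Resolving nearby frequencies takes time, and during that time the systems relax. The Bloch equations with relaxation form an inhomogeneous bilinear ensemble, so the resulting trade-off is a free-endpoint problem of the kind formulated by Wang and Li [1]. Their iterative method addresses the computation of a control for a sufficiently large energy weight. It leaves open how small the terminal error can be, and which features of the target determine it.

Without relaxation, the error can be made arbitrarily small [2, 3]. With relaxation, pulses have been optimized numerically [4, 5]. Exact limits are known for coherence transfer between two coupled spins [6, 7], including a broadband version of that transfer [9], and an upper bound is known for a three-spin chain [8]. These results concern particular transfers. We are not aware of matching upper and lower bounds for general target profiles on a continuum of frequencies.

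In this paper, we prove such bounds for Larmor dispersion, with a uniform rf field and no restriction on amplitude or duration.

- For $T_1=\infty$, no energy penalty, and a band at least as wide as $1/T_2$, the optimal error is given up to absolute constants by an explicit double integral of the target (Theorem 1).
- For $T_2\le T_1<\infty$ and any energy weight, the optimal cost is given by a static approximation problem for rational functions, up to constants depending on $T_1/T_2$ (Theorem 2).
- Sharp edges cost one logarithm in the first regime and two in the second. For $T_1=T_2$ and no energy penalty, we find the exact leading constant (Theorem 3).

Several tools are borrowed. Quadratic quantities that the control leaves invariant underlie the bounds in [6–8]. We use the Shinnar–Le Roux recursion [10], and we combine a pulse with a reversed copy in the spirit of [17]. The relations between pulses, rational profiles and energy come from inverse scattering [11–13]. The averaging that avoids a singular point on the sphere follows Hardt and Lin [14]. Our approximation of a step is of Newton-free product form due to Newman [15], with nodes tapered as in [16].

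Section 2 formulates the problem. Section 3 treats transverse relaxation through an iteration over frequency scales, and Section 4 treats the inhomogeneous system. Section 5 applies both results to selective pulses. The longer proofs are in the Appendix.

## 2. Free-Endpoint Control of Relaxing Bloch Ensembles

Let $K\subset\mathbb R$ be a compact interval of length $|K|>0$. Write $X=(x_1,x_2,x_3)$, $m=x_1+ix_2$, $X_\perp=(x_1,x_2,0)$ and $e_3=(0,0,1)$. For $\omega\in K$, consider
$$
\dot m=(i\omega-\gamma)m+wx_3,\qquad \dot x_3=-\operatorname{Re}(\bar wm)+\kappa(1-x_3),\qquad X(0,\omega)=e_3. \tag{1}
$$
The complex control $w(t)$ is common to all $\omega$, and $\gamma=1/T_2$, $\kappa=1/T_1$. Throughout, $\gamma>0$ and $0\le\kappa\le\gamma$.

Given a measurable target $X_d:K\to S^2$ and a weight $R\ge0$, we study
$$
\mathcal J_R^*=\inf_{t_f>0,\ w\in L^2(0,t_f)}\ \frac R2\int_0^{t_f}|w|^2dt+\int_K\big(1-X_d\cdot X(t_f,\omega)\big)\,d\omega. \tag{P}
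$$
The least terminal error is $\mathcal E^*=\mathcal J_0^*$. Unless stated otherwise, $C$ denotes an absolute constant.

System (1) is the mean of a stochastic ensemble on $S^2$. Each member follows the lossless dynamics, undergoes a Brownian rotation about $e_3$ with variance $2(\gamma-\kappa)t$, and is reset to $e_3$ at Poisson rate $\kappa$. Hence $|X|\le1$, and
$$
2(1-X_d\cdot X)=|X-X_d|^2+1-|X|^2 \tag{2}
$$
is the mean-square error of that ensemble. The cost in [1] retains only the first term, the error of the mean. The two costs agree, up to normalization, when there is no relaxation.

Short, strong controls approximate any instantaneous $\omega$-independent rotation, uniformly on $K$. We use these *hard pulses* freely when $R=0$. In particular, rotating the target does not change $\mathcal E^*$.

### 2.1 Comparison with the Lossless Ensemble

Let $Y(t,\omega)\in S^2$ solve (1) with the same control and $\gamma=\kappa=0$. It is represented by a unit spinor $\psi=(a,b)$, with $Y_1+iY_2=2\bar ab$ and $Y_3=|a|^2-|b|^2$, where
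$$
\dot a=-\tfrac12\bar wb,\qquad \dot b=i\omega b+\tfrac12wa. \tag{3}
$$
Define
$$
\mathcal T(w)=\int_0^{t_f}\!\!\int_K(1-Y_3)\,d\omega\,dt .
$$

**Lemma 1.** *At time $t_f$, for every $\omega$,*
$$
1-X_d\cdot X\le|Y-X_d|^2+\int_0^{t_f}\big[(\gamma-\kappa)|Y_\perp|^2+2\kappa(1-Y_3)\big]dt. \tag{4}
$$
*If $\kappa=\gamma$, then also*
$$
\Big(\int_K(1-X_d\cdot X)\Big)^{1/2}\le\Big(\int_K(1-X_d\cdot Y)\Big)^{1/2}+\big(\kappa\mathcal T(w)\big)^{1/2}. \tag{5}
$$

*Proof:* The function $V=1-|X|^2+2|X-Y|^2$ is nonnegative, convex in $X$, and invariant under common rotations. The relaxation field is $-(\gamma-\kappa)X_\perp+\kappa(e_3-X)$.

Along $-X_\perp$, the derivative of $V$ is $4X_\perp\cdot Y_\perp-2|X_\perp|^2\le2|Y_\perp|^2$. Along $e_3-X$, convexity bounds the derivative by the value of $V$ at $X=e_3$, which is $4(1-Y_3)$. By (2), $1-X_d\cdot X\le V/2+|Y-X_d|^2$. This proves (4).

If $\kappa=\gamma$, then
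$$
\tfrac d{dt}(1-X\cdot Y)=\kappa(1-Y_3)-\kappa(1-X\cdot Y)\le\kappa(1-Y_3).
$$
For a unit vector $v$, the number $\sqrt{2(1-X\cdot v)}$ is the distance from $(X,\sqrt{1-|X|^2})$ to $(v,0)$ in $\mathbb R^4$. Thus (5) follows from the triangle inequality. $\square$

## 3. Optimal Error under Transverse Relaxation

Let $P_\gamma(x)=\gamma/(\pi(\gamma^2+x^2))$ be the Lorentzian line shape, and set
$$
D_\gamma(F)=\int_K\!\int_K|F(\omega)-F(\nu)|^2P_\gamma(\omega-\nu)\,d\omega\,d\nu .
$$

**Theorem 1.** *For every measurable target and all $0\le\kappa\le\gamma$, we have $\mathcal E^*\ge D_\gamma(X_d)/12$. If $\kappa=0$ and $\gamma\le|K|$, then*
$$
\tfrac1{12}D_\gamma(X_d)\le\mathcal E^*\le C\,D_\gamma(X_d).
$$
*The upper bound is achieved by hard pulses and delays of total duration at most $C/\gamma$.*

### 3.1 The Lower Bound

Put $W(\omega,\nu)=1-X(\omega)\cdot X(\nu)$ and $c=2\gamma-\kappa\ge\gamma$. The control cancels from the derivative of $W$, leaving
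$$
\dot W+\kappa W=\kappa\big(1-x_3(\omega)\big)\big(1-x_3(\nu)\big)+\operatorname{Re}\big[(c-i(\omega-\nu))\,m(\omega)\overline{m(\nu)}\big].
$$
The Fourier transforms of $P_\gamma(x)$ and $(c-ix)P_\gamma(x)$ are $e^{-\gamma|\tau|}$ and $(c-\gamma\operatorname{sgn}\tau)e^{-\gamma|\tau|}$. They take values in $[0,1]$ and $[0,2c]$, respectively. By Plancherel's theorem, the quantity
$$
Q=2\int_KW(\omega,\omega)\,d\omega-\int_K\!\int_KW(\omega,\nu)P_\gamma(\omega-\nu)\,d\omega\,d\nu
$$
therefore satisfies $\dot Q+\kappa Q\ge0$. Since $Q(0)=0$, it stays nonnegative. As $|X(\omega)-X(\nu)|^2\le2W(\omega,\nu)$, we obtain
$$
D_\gamma(X)\le4\int_K(1-|X|^2)\,d\omega .
$$

Now $D_\gamma^{1/2}$ is a seminorm, and $D_\gamma(F)\le2\int_K|F|^2$ because $P_\gamma$ is positive definite with integral one. The Cauchy–Schwarz inequality and (2) give
$$
D_\gamma(X_d)\le\Big[2\Big(\int_K(1-|X|^2)\Big)^{1/2}+\Big(2\int_K|X-X_d|^2\Big)^{1/2}\Big]^2\le12\int_K(1-X_d\cdot X).
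$$

### 3.2 Iteration Procedure

Let $\kappa=0$. After rescaling time and changing the rotating frame, we may assume $K=[0,\pi]$ and $\gamma\le\pi$. Extend $X_d$ to an even $2\pi$-periodic function. In this section and in Appendix 7.1, $\|\cdot\|$ is the $L^2$ norm on the circle with normalized measure, and *degree* means trigonometric degree.

Let $\Delta(\omega)$ be the rotation by $\omega$ about $e_3$. A unit delay implements $\Delta$. A unit delay between two transverse $\pi$ pulses implements $\Delta^{-1}$. In both cases $|Y_\perp|$ is constant during the delay.

A *word* is a finite product of constant rotations and factors $\Delta^{\pm1}$. Its *length* is the number of factors $\Delta^{\pm1}$. The length equals its duration and bounds its degree. An *initial segment* of a word consists of the factors applied up to some stage.

**Lemma 2.** *There is an absolute integer $M\ge1$ with the following property. Let $Y$ be a measurable map from the circle to $S^2$. Let $F$ be a trigonometric polynomial of degree at most $n$, $n\ge1$, with values in the unit ball of $\mathbb R^3$. Then some word $U$ of length at most $Mn$ satisfies*
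$$
\|UY-e_3\|^2\le\frac1{8M}\|Y-e_3\|^2+C\|Y-F\|^2 .
$$
*Moreover, every initial segment $U'$ of $U$ satisfies $\|U'Y-e_3\|\le C(\|Y-e_3\|+\|Y-F\|)$.*

*Proof:* See Appendix 7.1.

The point is that the error contracts by more than the factor by which the duration grows. We use this to move the target toward $e_3$, treating its coarse scales first, and then run the resulting word backward.

Let $c_j$ be the Fourier coefficients of $X_d$. Put $n_k=(3M)^k$, and let $F_k$ be the Fejér mean of $X_d$ of order $n_k$. Then $|F_k|\le1$, and
$$
\delta_k:=\|X_d-F_k\|^2=\sum_j\min(1,|j|/n_k)^2|c_j|^2 .
$$
Let $U_0$ be a constant rotation taking $c_0$ to $|c_0|e_3$.

Suppose that $U_k$ has length at most $n_k$. The polynomial $U_kF_k$ has degree at most $2n_k$ and takes values in the unit ball. Apply Lemma 2 to $Y=U_kX_d$ and $F=U_kF_k$, and set $U_{k+1}=UU_k$. This word has length at most $n_k+2Mn_k\le n_{k+1}$.

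### 3.3 Error of the Resulting Control

Set $\varepsilon_k=\|U_kX_d-e_3\|^2$. Then $\varepsilon_0=2(1-|c_0|)\le2\delta_0$, and Lemma 2 gives
$$
n_{k+1}\varepsilon_{k+1}\le\tfrac38n_k\varepsilon_k+Cn_k\delta_k .
$$
Stop at the first $k_*\ge1$ with $n_{k_*}\ge1/\gamma$, so that $n_{k_*}\le C/\gamma$. Summing the recursion and the geometric series in $k$ yields
$$
\sum_{k\le k_*}n_k(\varepsilon_k+\delta_k)\le C\sum_{k\le k_*}n_k\delta_k\le C\sum_j\min(|j|,1/\gamma)|c_j|^2. \tag{6}
$$

The inverse word $U_{k_*}^{-1}$ carries $U_{k_*}X_d$ to $X_d$ through the same states in reverse order. When started at $e_3$ instead, its lossless trajectory $Y$ remains at distance $\varepsilon_{k_*}^{1/2}$ from those states. Hence $\|Y(t_f)-X_d\|^2=\varepsilon_{k_*}$. The last assertion of Lemma 2 bounds $\int_0^{t_f}\|Y_\perp\|^2dt$ by a constant times the left side of (6). By (4) and $\gamma n_{k_*}\ge1$, the terminal error is at most
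$$
C\sum_j\min(\gamma|j|,1)|c_j|^2\le C\int_{-\pi}^{\pi}\!\int_{\mathbb R}|X_d(\omega+x)-X_d(\omega)|^2P_\gamma(x)\,dx\,d\omega .
$$
The last step uses Parseval's identity and $1-e^{-t}\ge\frac12\min(t,1)$.

For $|x|\le\pi$ and $\gamma\le\pi$, we have $\sum_lP_\gamma(x+2\pi l)\le CP_\gamma(x)$. Folding the circle onto $[0,\pi]$ does not increase distances. The last integral is therefore at most $CD_\gamma(X_d)$. This completes the proof of Theorem 1. $\square$

**Remark 1.** By (4), the same control gives $\mathcal E^*\le CD_\gamma(X_d)+C|K|\kappa/\gamma$ whenever $0\le\kappa\le\gamma\le|K|$. Thus the two-sided estimate persists for finite $T_1$ as long as $T_2/T_1\le D_\gamma(X_d)/|K|$.

## 4. Optimal Cost for the Inhomogeneous Ensemble

The preceding construction inverts the ensemble repeatedly. When $\kappa>0$, time spent near $-e_3$ is costly, and the answer changes.

For a rational function $r$, define
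$$
Y_r=\frac{(2\operatorname{Re}r,\ 2\operatorname{Im}r,\ 1-|r|^2)}{1+|r|^2},\qquad dA_r(s)=\frac{4|r'(s)|^2}{(1+|r(s)|^2)^2}\,d^2s .
$$
Thus $A_r$ measures the area swept out on the Bloch sphere. Let $h_K(s)$ be the harmonic measure of $K$ at a point $s$ of the upper half-plane $\mathbb C_+$. Put
$$
H(r)=\int_{\mathbb C_+}h_K\,dA_r,\qquad I(r)=\frac2\pi\int_{\mathbb C_+}\operatorname{Im}s\;dA_r,
$$
$$
\mathcal A_{\lambda,R}=\inf_{r\text{ rational},\ r(\infty)=0}\ \int_K(1-X_d\cdot Y_r)\,d\omega+\lambda H(r)+\frac R2I(r).
$$

**Theorem 2.** *For every measurable target, every $R\ge0$, and all $0<\kappa\le\gamma$,*
$$
\frac1{19}\mathcal A_{\kappa,R}\le\mathcal J_R^*\le2\mathcal A_{\gamma,R}\le\frac{2\gamma}{\kappa}\mathcal A_{\kappa,R}.
$$

### 4.1 Controls and Rational Functions

A *lift* of $r$ is a pair $\psi=(a,b)$ of rational functions, bounded in $\mathbb C_+$, with $b/a=r$ and $|\psi|=1$ on $\mathbb R$. Write $r=Q/P$ in lowest terms. Dividing $(P,Q)$ by the spectral factor of $|P|^2+|Q|^2$ with no zeros in $\mathbb C_+$ gives the *minimal lift*. Every other lift is the minimal lift times a finite Blaschke product.

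For the minimal lift, the Laplacian of $\log|\psi|$ is half the density of $A_r$. Therefore
$$
-\log|\psi(s)|=\frac1{4\pi}\int_{\mathbb C_+}G(s,s')\,dA_r(s'),\qquad G(s,s')=\log\left|\frac{s-\overline{s'}}{s-s'}\right|. \tag{7}
$$
The function $\log|\psi|$ is smooth up to the boundary, including at infinity. Taking normal derivatives in (7) gives
$$
H(r)=\int_K\lim_{y\downarrow0}\frac{1-|\psi(\omega+iy)|^2}{y}\,d\omega,\qquad I(r)=\lim_{y\to\infty}2y\big(1-|\psi(iy)|^2\big). \tag{8}
$$
For any other lift, the right sides of (8) are at least as large.

**Lemma 3.** *(i) For every rational $r$ with $r(\infty)=0$, there are controls $w_n$ on finite intervals whose lossless terminal states tend to $Y_r$ in $L^2(K)$, with*
$$
\limsup\mathcal T(w_n)\le H(r),\qquad\limsup\int|w_n|^2\le I(r).
$$
*(ii) For every control $w$, there are rational functions $r_n$ with $r_n(\infty)=0$ and $Y_{r_n}\to Y(t_f)$ in $L^2(K)$, such that*
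$$
\limsup H(r_n)\le\mathcal T(w),\qquad\limsup I(r_n)\le\int|w|^2 .
$$

*Proof:* See Appendix 7.2.

### 4.2 Proof of Theorem 2

Since $|Y_\perp|^2\le2(1-Y_3)$, inequality (4) bounds the terminal error by $2\int_K(1-X_d\cdot Y)+2\gamma\mathcal T(w)$. Lemma 3(i) then gives $\mathcal J_R^*\le2\mathcal A_{\gamma,R}$. The last inequality of the theorem is immediate from the definition.

For the lower bound, condition on the Brownian phase $\beta_t$ in the stochastic representation of (1). This expresses $X(t_f)$ as an average of terminal states of the system with both rates equal to $\kappa$, driven by the controls $w(t)e^{i(\beta_{t_f}-\beta_t)}$. These controls have the same energy as $w$, and the terminal cost is affine in $X$. Displaying the dependence on the rates, we conclude that
$$
\mathcal J_R^*(\gamma,\kappa)\ge\mathcal J_R^*(\kappa,\kappa). \tag{9}
$$

We may thus assume $\gamma=\kappa$. Let a control $w$ have terminal error $\mathcal E$, and extend it by zero to negative times. Let $w^\tau$ be its restriction to $[t_f-\tau,t_f]$, and let $y_\tau$ be the lossless terminal state that $w^\tau$ produces from $e_3$. Variation of constants gives $X(t_f)=\int_0^\infty\kappa e^{-\kappa\tau}y_\tau\,d\tau$. Hence
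$$
\mathcal E=\int_0^\infty\kappa e^{-\kappa\tau}f(\tau)\,d\tau,\qquad f(\tau)=\int_K(1-X_d\cdot y_\tau)\,d\omega .
$$

At time $t_f-\sigma$, the lossless trajectory of $w^\tau$ has third component $y_\sigma\cdot y_\tau$. Since $1-y_\sigma\cdot y_\tau=\frac12|y_\sigma-y_\tau|^2$, Minkowski's inequality gives
$$
\mathcal T(w^\tau)^{1/2}\le\Big(\int_0^\tau f(\sigma)\,d\sigma\Big)^{1/2}+\big(\tau f(\tau)\big)^{1/2}.
$$

Fix $0<\epsilon\le1$. We have $\int_0^{\epsilon/\kappa}\kappa f\le e^\epsilon\mathcal E$, and the interval $[\epsilon e^{-1/\epsilon}/\kappa,\ \epsilon/\kappa]$ has measure $1/\epsilon$ with respect to $d\tau/\tau$. Some $\tau$ in this interval therefore satisfies $\kappa\tau f(\tau)\le\epsilon e^\epsilon\mathcal E$. For this $\tau$,
$$
f(\tau)\le e^{\epsilon+1/\epsilon}\mathcal E,\qquad\kappa\mathcal T(w^\tau)\le e^\epsilon(1+\sqrt\epsilon)^2\mathcal E. \tag{10}
$$
Truncation does not increase the energy. Take $\epsilon=1$ and apply Lemma 3(ii). Since $e^2+4e<19$, we obtain $\mathcal A_{\kappa,R}\le19\mathcal J_R^*$. $\square$

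## 5. Examples

In this section $R=0$, the band and the target are fixed, and $\gamma\to0$. Put $L=\log(|K|/\gamma)$.

**Example 1 (Slices with Sharp Edges).** Suppose that $X_d$ takes the values $v_0,\dots,v_q\in S^2$ on consecutive subintervals of $K$ of positive length, where $q\ge1$ and $v_j\ne v_{j-1}$. Ideal slice excitation and slice inversion are cases with $q=2$.

**Theorem 3.** *For such a target, the following statements hold as $\gamma\to0$.*

*(i) If $\kappa=0$, then $\mathcal E^*\big/\big(\gamma L\sum_j|v_j-v_{j-1}|^2\big)$ eventually lies between two positive absolute constants.*

*(ii) If $\kappa=\gamma$, then*
$$
\mathcal E^*=(1+o(1))\,\frac q\pi\,\gamma L^2 .
$$

*(iii) If $\kappa/\gamma\in(0,1]$ is fixed, then*
$$
(1-o(1))\frac q\pi\kappa L^2\le\mathcal E^*\le(2+o(1))\frac q\pi\gamma L^2 .
$$

*Proof:* Direct integration gives
$$
D_\gamma(X_d)=\frac2\pi\gamma L\sum_j|v_j-v_{j-1}|^2+O(\gamma),
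$$
so (i) follows from Theorem 1. For (ii) and (iii), see Appendix 7.3.

The leading term in (ii) counts the edges and is independent of their sizes, although the rate of convergence depends on them.

**Example 2 (Smooth Slices).** The two regimes also differ for smooth targets.

**Corollary 1.** *If $\kappa=0$, then $\mathcal E^*=O(\gamma)$ if and only if $X_d\in H^{1/2}(K)$. If $\kappa/\gamma\in(0,1]$ is fixed, and $X_d$ is constant on a set of positive measure but not almost everywhere constant, then $\mathcal E^*/\gamma\to\infty$.*

*Proof:* As $\gamma\downarrow0$, the quotient $\pi D_\gamma(X_d)/\gamma$ increases to
$$
\int_K\!\int_K\frac{|X_d(\omega)-X_d(\nu)|^2}{|\omega-\nu|^2}\,d\omega\,d\nu .
$$
Theorem 1 gives the first assertion.

For the second, suppose that $\mathcal E^*/\gamma$ is bounded along a sequence. Theorem 2 provides $r_n$ with $Y_{r_n}\to X_d$ in $L^2(K)$ and $H(r_n)$ bounded. Let $\psi_n$ be their minimal lifts.

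Fix a closed disc in $\mathbb C_+$. The average of $G(\cdot,s')$ over it is at most a constant times $\operatorname{Im}s'/|s'+i|^2$, and hence at most a constant times $h_K(s')$. By (7), the averages of $-\log|\psi_n|$ over the disc are bounded. A subsequence of $\psi_n$ therefore converges weak-$*$ in $H^\infty$, and locally uniformly, to some $\psi\not\equiv0$.

Let $\chi(\omega)$ be a measurable unit spinor orthogonal to the spinor of $X_d(\omega)$. Then $|\chi^*\psi_n|^2=(1-X_d\cdot Y_{r_n})/2$, so $\chi^*\psi=0$ almost everywhere on $K$. If $X_d=v$ on a set of positive measure, the bounded analytic function $\chi_v^*\psi$ vanishes on that set, and hence identically. Since $\psi\ne0$ almost everywhere, $X_d=v$ almost everywhere on $K$. This is a contradiction. $\square$

Thus a smooth, nonconstant profile with a flat passband can be produced with error $O(1/T_2)$ when $T_1=\infty$. No control achieves this order when $T_1/T_2\ge1$ is fixed and finite.

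## 6. Conclusion

We have characterized the optimal terminal error of a relaxing Bloch ensemble for arbitrary targets, up to constant factors, in two regimes. Under transverse relaxation alone, it is governed by the oscillation of the target at the scale of the linewidth. When longitudinal recovery acts at a comparable rate, it is governed by the spherical area of rational approximants. For piecewise constant targets and $T_1=T_2$, this gives exact asymptotics.

The lower bounds remain valid under any additional constraint on the control. The upper bounds use unrestricted amplitude and duration and a uniform rf field. We have not determined the sharp constant in Theorem 3(i), or a two-sided law that is uniform in $T_1/T_2$.

## 7. Appendix

### 7.1 The Proof of Lemma 2

We identify a unitary $2\times2$ matrix with the rotation it induces. Thus $\Delta=\operatorname{diag}(1,\zeta)$, where $\zeta=e^{i\omega}$. For $\varphi\in\mathbb C$, let $\Theta(\varphi)$ be the lossless rotation produced by $w=\varphi$ in unit time at $\omega=0$. In operator norm, $|\Theta(\varphi)-\Theta(\varphi')|\le|\varphi-\varphi'|$.

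Define the *tilt* of a word $U$ as $\|Ue_3-e_3\|$. It is subadditive under products and unchanged by inversion.

**Step 1: An elementary word.** Let $b$ be a trigonometric polynomial of degree at most $n$ with $|b|\le1/2$. The Fejér–Riesz theorem gives a polynomial $a(\zeta)$ of degree at most $2n$, without zeros in the closed disc, such that $a(0)>0$ and $|a|^2=1-|b|^2$ on the circle. We claim that
$$
V=\begin{pmatrix}a&-\bar b\\ b&\bar a\end{pmatrix}
$$
is a word of length $4n$ whose initial segments have tilt at most $3\|b\|$.

Put $B=\zeta^nb$. The Shinnar–Le Roux recursion [10] gives
$$
\binom aB=\Gamma_{2n}\Delta\cdots\Gamma_1\Delta\Gamma_0\binom10,
$$
where each $\Gamma_k$ is a constant matrix in $SU(2)$ with positive diagonal. Indeed, choose the last factor so that its inverse annihilates the constant coefficient of $B$. The identity $|a|^2+|B|^2=1$ shows that this also annihilates the top coefficient of $a$. One can then remove $\Delta$ and repeat. Comparing determinants gives
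$$
V=\Delta^{-n}\,\Gamma_{2n}\Delta\cdots\Delta\Gamma_0\,\Delta^{-n}.
$$
The intermediate columns $(a_k,B_k)$ satisfy $a_k(0)\ge a(0)$. Therefore
$$
\|B_k\|^2\le1-a_k(0)^2\le-2\log a(0)=-\frac1{2\pi}\int_{-\pi}^{\pi}\log(1-|b|^2)\le2\|b\|^2 .
$$
The corresponding tilt is $2\|B_k\|$, which proves the claim.

Write $a=|a|e^{i\theta}$, where $\theta$ is the conjugate function of $\log|a|$. The function $\theta$ depends only on $|b|$, and $\|\theta\|\le\|\log|a|\,\|\le\|\,|b|^2\|$.

**Step 2: A prescribed transverse rotation.** Let $\varphi$ be a trigonometric polynomial of degree at most $n$ with $|\varphi|\le\pi$, and let $N\ge2$. We construct a word $U_\varphi$ of length $8Nn$ such that
$$
\|U_\varphi-\Theta(\varphi)\|\le2N^{-2}\|\varphi\|, \tag{11}
$$
and whose initial segments have tilt at most $C\|\varphi\|$.

Apply Step 1 with $b=\varphi/(4N)$. We can write $V=Z\Xi Z$, where
$$
Z=\operatorname{diag}(e^{i\theta/2},e^{-i\theta/2}),\qquad\Xi=\begin{pmatrix}|a|&-\bar b\\b&|a|\end{pmatrix}.
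$$
With $\Sigma=\operatorname{diag}(1,-1)$, the word $\Sigma V^{-1}\Sigma$ equals $Z^{-1}\Xi Z^{-1}$. Hence
$$
U_\varphi:=(V\Sigma V^{-1}\Sigma)^N=Z\Theta(\varphi')Z^{-1},\qquad\varphi'=4N\arcsin\!\Big(\frac{|\varphi|}{4N}\Big)\frac{\varphi}{|\varphi|},
$$
with $\varphi'=0$ where $\varphi=0$. Here $|\varphi'-\varphi|\le|\varphi|^3/(16N^2)$. Conjugation by $Z$ changes a rotation by at most $2|\theta|$, and $\|\theta\|\le\pi\|\varphi\|/(16N^2)$. These bounds prove (11). Subadditivity bounds all the tilts by $CN\|b\|\le C\|\varphi\|$.

**Step 3: A polynomial rule for returning to the pole.** For $\Lambda\ge2$, let $\sigma_\Lambda$ be the Fejér mean of order $\Lambda$ of the function $\vartheta$ on $(-\pi,\pi)$. For $0\le\vartheta\le\pi$,
$$
0\le\vartheta-\sigma_\Lambda(\vartheta)=\int_0^\vartheta\frac{\sin^2(\Lambda(x-\pi)/2)}{\Lambda\cos^2(x/2)}\,dx\le\rho(\vartheta):=\min\Big(\pi,\frac2\Lambda\tan\frac\vartheta2\Big).
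$$
Write $\sigma_\Lambda(\vartheta)=\sin\vartheta\;g(\cos\vartheta)$ with $g$ a polynomial, and define
$$
p(F)=-(F_1+iF_2)\,g(F_3).
$$
This polynomial has degree at most $\Lambda$. On the unit ball it is bounded by $\pi$ and is Lipschitz with a constant $C_\Lambda$. If $y\in S^2$ has polar angle $\vartheta$, then
$$
|\Theta(p(y))y-e_3|\le\rho(\vartheta),\qquad|p(y)|\le C|y-e_3|, \tag{12}
$$
where $C$ is independent of $\Lambda$.

**Step 4: Moving away from the south pole.** Let $Y,F$ be as in the lemma. Choose $\xi$ uniformly in the unit disc, and let $V$ be the word of Step 1 with $b=\xi(1-F_3)/4$. Let $\vartheta(\omega)$ be the polar angle of $VY$. Pointwise,
$$
|VY-e_3|\le|Y-e_3|+2|b|\le\tfrac32|Y-e_3|+\tfrac12|Y-F|. \tag{13}
$$
We claim that, at each $\omega$,
$$
\mathbb E\,\rho(\vartheta)^2\le C\Lambda^{-2}\log\Lambda\;|Y-e_3|^2+C|Y-F|^2. \tag{14}
$$
There are three cases.

- If $|Y-F|\ge1/4$, use $\rho\le\pi$.
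- If $|Y-F|<1/4$ and $Y_3\ge0$, then $|b|\le5/16$ and $\vartheta\le\pi/2+2\arcsin(5/16)<3\pi/4$. Thus $\rho(\vartheta)\le C\Lambda^{-1}|VY-e_3|$, and (13) applies.
- Suppose $|Y-F|<1/4$ and $Y_3<0$, so that $1-F_3\ge3/4$. The vector $V^{-1}e_3$ has height $1-2|b|^2$ and azimuth $\arg\xi+\theta+\pi$. Since $\theta$ depends only on $|\xi|$, the azimuth is uniform and independent of the height. The height is uniform on an interval of length at least $2(3/16)^2$. Hence $V^{-1}e_3$ has a bounded density on $S^2$. As $\vartheta$ is its angle with $Y$,
$$
\mathbb E\rho(\vartheta)^2\le C\int_0^\pi\rho(x)^2\sin x\,dx\le C\Lambda^{-2}\log\Lambda .
$$
In this case $|Y-e_3|^2\ge2$, so (14) follows.

Integrate (14) over the circle, and fix a $\xi$ for which $\|\rho(\vartheta)\|^2$ does not exceed its expectation.

**Step 5: Choice of parameters.** Set $\varphi=p(VF)$, which has degree at most $5n\Lambda$, and put $U=U_\varphi V$. The length of $U$ is at most $44N\Lambda n$. We have $\|\varphi-p(VY)\|\le C_\Lambda\|Y-F\|$. By (12) and (13),
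$$
\|\varphi\|\le C\|Y-e_3\|+C_\Lambda\|Y-F\|.
$$
Combining (11), (12) and (14) gives
$$
\|UY-e_3\|^2\le C\big(\Lambda^{-2}\log\Lambda+N^{-4}\big)\|Y-e_3\|^2+C_\Lambda\|Y-F\|^2 .
$$
Take $\Lambda=N^2$ and $M=44N^3$. For a sufficiently large absolute $N$, the first coefficient is at most $1/(8M)$. Finally, each initial segment $U'$ satisfies
$$
\|U'Y-e_3\|\le\|Y-e_3\|+C(\|b\|+\|\varphi\|),
$$
which gives the remaining assertion. $\square$

### 7.2 The Proof of Lemma 3

**(i)** The case $r\equiv0$ is trivial. Otherwise write $r=Q/P$ in lowest terms, with $P$ monic of degree $n$ and $\deg Q<n$. Starting from these polynomials at $t=0$, solve backward in time
$$
\partial_tP=-\tfrac12\bar wQ,\qquad\partial_tQ=isQ+\tfrac12wP,\qquad w=-2iQ_{n-1},
$$
where $Q_{n-1}$ is the coefficient of $s^{n-1}$ in $Q$. This choice of $w$ keeps $P$ monic of degree $n$ and $\deg Q<n$. Moreover,
$$
\partial_t\big(|P|^2+|Q|^2\big)=-2\operatorname{Im}s\;|Q|^2. \tag{15}
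$$
For real $s$, this is a conservation law. It bounds all the coefficients, and hence their derivatives, for all $t\le0$. For $s\in\mathbb C_+$, it then shows that $Q(\cdot,s)$ is square integrable. Evaluation at $n$ points gives $w\in L^2$, and the bounded derivatives give $Q\to0$ as $t\to-\infty$.

By (15), every limit point $P_\infty$ of $P$ satisfies
$$
|P_\infty(s)|^2\ge|P(0,s)|^2+|Q(0,s)|^2>0\qquad(\operatorname{Im}s\ge0),
$$
with equality in the first inequality for real $s$. Thus $P_\infty$ is the unique monic spectral factor without zeros in $\mathbb C_+$. The pair $\psi=(P,Q)/P_\infty$ solves (3), tends to $(1,0)$ as $t\to-\infty$, and equals the minimal lift at $t=0$. By (15),
$$
1-|\psi(0,s)|^2=2\operatorname{Im}s\int_{-\infty}^0|b(t,s)|^2dt .
$$
On the real axis $1-Y_3=2|b|^2$, while $2y|b(t,iy)|\to|w(t)|$ as $y\to\infty$. Fatou's lemma and (8) now give
$$
\int_{-\infty}^0\!\int_K(1-Y_3)\le H(r),\qquad\int_{-\infty}^0|w|^2\le I(r).
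$$

Since the first integral is finite, there are times $t_k\to\infty$ with $t_k\int_K|Y(-t_k)-e_3|^2\to0$. Restrict $w$ to $[-t_k,0]$ and start from $e_3$. At each frequency, the new trajectory stays at distance $|Y(-t_k)-e_3|$ from the old one. Minkowski's inequality proves (i).

**(ii)** The terminal state, $\mathcal T$, and the energy are continuous in $w\in L^2$, so we may assume that $w$ is continuous. Put $h=t_f/n$ and
$$
\beta(s)=\frac{1+ish/2}{1-ish/2}.
$$
Let $\Gamma_k$ be the $SU(2)$ matrix of $\Theta(hw(kh)/2)$, obtained from (3). Define
$$
\psi_0=(1,0)^T,\qquad\psi_k=\Gamma_k\operatorname{diag}(1,\beta)\,\Gamma_k\,\psi_{k-1}.
$$
For real frequencies, this is a consistent unitary one-step scheme for (3). It therefore converges uniformly on $[0,t_f]\times K$.

At infinity, $\beta=-1$ and $\Gamma_k\Sigma\Gamma_k=\Sigma$, so $\psi_k(\infty)=(1,0)^T$. Hence $\psi_n$ is a lift of a rational function $r_n$ with $r_n(\infty)=0$. Telescoping gives
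$$
1-|\psi_n(s)|^2=(1-|\beta(s)|^2)\sum_{k=1}^n\big|(\Gamma_k\psi_{k-1}(s))_2\big|^2 .
$$
Insert this into (8), using
$$
\lim_{y\downarrow0}\frac{1-|\beta(\omega+iy)|^2}{y}=\frac{2h}{1+\omega^2h^2/4},\qquad\lim_{y\to\infty}2y\big(1-|\beta(iy)|^2\big)=\frac{16}h .
$$
The resulting upper bound for $H(r_n)$ tends to $\int\!\!\int2|b|^2=\mathcal T(w)$. Also,
$$
I(r_n)\le\frac{16}h\sum_k\sin^2\frac{h|w(kh)|}4\le h\sum_k|w(kh)|^2\longrightarrow\int|w|^2 .\qquad\square
$$

### 7.3 The Proof of Theorem 3(ii) and (iii)

Constants in this section may depend on the target and on $K$. Let $\omega_1,\dots,\omega_q$ be the jump points. We will use
$$
\int_{\mathbb R}\log\coth(|t|/2)\,dt=\pi^2/2. \tag{16}
$$

**Lower bound.** By (9), it suffices to treat $\gamma=\kappa$. We need only consider controls with terminal error $\mathcal E\le\gamma L^3$. Fix $0<\epsilon\le1$. For small $\gamma$, (10) and Lemma 3(ii) give a rational $r$ with
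$$
\int_K(1-X_d\cdot Y_r)\le\mu:=\gamma L^4,\qquad\gamma H(r)\le e^\epsilon(1+\sqrt\epsilon)^2\mathcal E+\gamma. \tag{17}
$$
We show that the first inequality forces $H(r)\ge(1-o(1))qL^2/\pi$.

Let $\psi$ be the minimal lift of $r$, and let $\ell$ be the length of the shortest constant piece of the target. At a jump $\omega_j$, let $\chi_-$ and $\chi_+$ be unit spinors orthogonal to those of $v_{j-1}$ and $v_j$. Put $g_\pm=\chi_\pm^*\psi$. These functions are analytic and bounded by one in $\mathbb C_+$. Since the two target values differ, $|\psi|\le C(|g_+|+|g_-|)$. By (17), $\int_{\omega_j}^{\omega_j+\ell}|g_+|^2\le\mu/2$.

For $\mu\le y\le y_0:=\ell/L$, the interval $(\omega_j,\omega_j+\ell)$ has harmonic measure $\pi_y=\frac12-O(1/L)$ at $\omega_j+iy$. Subharmonicity, Jensen's inequality and $P_y\le1/(\pi y)$ give
$$
\log|g_+(\omega_j+iy)|\le\frac{\pi_y}2\log\frac{\mu}{2\pi y\,\pi_y}\le-\frac14\log\frac y\mu+C .
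$$
The same estimate holds for $g_-$. Consequently,
$$
\int_\mu^{y_0}-\log|\psi(\omega_j+iy)|\,\frac{dy}y\ge(1-o(1))\frac{L^2}8. \tag{18}
$$

Set $k_j(s)=\int_0^{y_0}G(\omega_j+iy,s)\,dy/y$ and $y_1=\ell/\sqrt L$. For fixed $|s-\omega_j|$, the Green function is largest when $s-\omega_j$ is purely imaginary. Hence (16) gives $k_j\le\pi^2/2$ everywhere. On the half-disc $|s-\omega_j|\le y_1$, we have $h_K=1-o(1)$ uniformly. Outside this half-disc,
$$
k_j(s)\le\frac{8y_0\operatorname{Im}s}{|s-\omega_j|^2},\qquad h_K(s)\ge\frac{y_1\operatorname{Im}s}{2\pi|s-\omega_j|^2},
$$
so $k_j=O(L^{-1/2})h_K$ there. The half-discs are disjoint for large $L$. Thus, uniformly on $\mathbb C_+$,
$$
\sum_jk_j\le\big(\pi^2/2+o(1)\big)h_K .
$$
Summing (18) over $j$ and using (7), we obtain
$$
(1-o(1))\frac{qL^2}8\le\Big(\frac\pi8+o(1)\Big)H(r).
$$
The lower bounds follow from (17) on letting $\gamma\to0$ and then $\epsilon\to0$.

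**Upper bound.** Fix $\epsilon>0$ and put $T=\frac12\log L$. Take all the numbers $t_k=\pi\sqrt{2k/(1+\epsilon)}$, $k\in\mathbb N$, that lie in $[T,L+T]$. Omit the last one if needed to make their number $n$ even. Then
$$
n=(1+\epsilon+o(1))\frac{L^2}{2\pi^2}.
$$
Set $\xi_k=\gamma e^{t_k}$, with smallest and largest values $\xi_-$ and $\xi_+$, and define
$$
f(s)=\prod_k\frac{\xi_k+s}{\xi_k-s},\qquad S=\frac f{1+f}.
$$
Then $S(-s)=1-S(s)$. For $x=\gamma e^t>0$,
$$
\log|f(x)|=\sum_k\log\coth(|t-t_k|/2).
$$

Near $t$, the nodes have spacing $(1+o(1))\pi^2/((1+\epsilon)t)$, uniformly on windows of fixed length within their range. Bound the positive kernel in (16) from below by an even continuous function of compact support whose integral exceeds $\pi^2/(2+\epsilon)$. Riemann sums then give, for large $L$,
$$
\log|f(x)|\ge t/2\quad(2T\le t\le L),\qquad\log|f(x)|\ge T/5\quad(\xi_-\le x\le\xi_+). \tag{19}
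$$
The second estimate needs the nodes on only one side of $t$.

On $|x|<\xi_-$, and on each component of $|x|>\xi_+$, the function $f$ is positive. It is also monotone there, because $f'/f=\sum_k2\xi_k/(\xi_k^2-x^2)$. On these intervals $S$ is monotone with values in $[0,1]$. On the rest of the real line, (19) places $S$ within $2e^{-T/5}$ of $0$ or $1$. Since $S$ takes each value at most $n$ times,
$$
\int_{\mathbb R}|S'|\,dx\le3+8ne^{-T/5}=o(L^2).
$$
The first estimate in (19) also gives
$$
\int_{-|K|}^{|K|}|S(x)-\mathbf 1_{x>0}|^2dx\le C\gamma e^{2T}+C\int_\gamma^{|K|}\frac\gamma x\,dx=O(\gamma L).
$$

Rotate the target so that its values have finite stereographic coordinates $z_0,\dots,z_q$, and put
$$
r(s)=z_0+\sum_{j=1}^q(z_j-z_{j-1})\,S(s-\omega_j).
$$
Then $\int_K(1-X_d\cdot Y_r)=O(\gamma L)$. The poles of $S$ are nonreal and occur in conjugate pairs, so $r$ has at most $qn/2$ poles in $\mathbb C_+$, counted with multiplicity. Stokes' theorem gives
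$$
H(r)\le A_r(\mathbb C_+)=4\pi\,\#\{\text{poles of }r\text{ in }\mathbb C_+\}+2\int_{\mathbb R}\frac{\operatorname{Im}(\bar rr')}{1+|r|^2}\,d\omega\le(1+\epsilon+o(1))\frac q\pi L^2 .
$$

A further common rotation of $Y_r$ and the target makes $r(\infty)=0$. It changes neither $A_r$ nor $\mathcal E^*$. Theorem 2 now gives the upper bound in (iii). When $\kappa=\gamma$, Lemma 3(i) and (5) give
$$
(\mathcal E^*)^{1/2}\le O\big((\gamma L)^{1/2}\big)+\big(\gamma H(r)\big)^{1/2}.
$$
Letting $\gamma\to0$ and then $\epsilon\to0$ completes the proof. $\square$
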